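# The Complexity of Maximum Likelihood Estimation for Partial Envelopes

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The likelihood of the partial envelope model can have exponentially many local maxima. We show that it can nevertheless be maximized globally in quasi-polynomial time. Suppose that the number of predictors of interest is fixed and that a condition number of the sample covariance matrices is at most polynomial in the sample size $n$. Then $\exp\{O(\log^9 n)\}$ operations maximize the log likelihood to any fixed tolerance, whatever the data and the envelope dimension. We also show that polynomial time is impossible unless $\mathrm{FPT}=\mathrm{W}[1]$, even for a well-conditioned comparison of two groups. The algorithm rests on a low-rank property shared by all local maximizers. Its constants are large, and its purpose is to establish what can be computed in principle.

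*Some key words*: Dynamic programming, Envelope model, Global optimization, Grassmann manifolds, Parameterized complexity.

## 1. INTRODUCTION

Su & Cook (2011) adapted the envelopes of Cook et al. (2010) to regressions in which only a few coefficients are of interest. They worked with the model

$$Y=\mu+\beta_1X_1+\beta_2X_2+\varepsilon,\qquad \varepsilon\sim N(0,\Sigma),\tag{1}$$

where $Y\in\mathbb R^r$, the vector $X_1\in\mathbb R^{p_1}$, $1\le p_1<r$, holds the predictors of interest, and $X_2\in\mathbb R^{p_2}$ holds the covariates. The partial envelope model of dimension $u$ requires $\operatorname{span}(\beta_1)$ to lie in a $u$-dimensional reducing subspace of $\Sigma$. Its estimator, its likelihood ratio tests and its information criteria are all defined by the global maximum of a nonconvex function on a Grassmann manifold. Su & Cook (2011, §3·5) reported that iteration can stop far from that maximum, and they developed starting values to reduce the danger.

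Later work produced fast sequential and coordinate methods (Cook & Zhang, 2016, 2018; Cook et al., 2016), and ways of selecting $u$ that avoid the full optimization (Zhang & Mai, 2018). The guarantees for these methods concern the population problem or consistency as $n\to\infty$. They do not ensure that the likelihood of a given sample has been maximized. A grid search does ensure this, at a cost exponential in $u(r-u)$. We know of no published global method that is subexponential in $r$ for general $u$.

In this article we give such a method for partial envelopes, and we show that it cannot be replaced by a polynomial one unless a standard conjecture of complexity theory fails. What makes the partial problem accessible is that the two covariance matrices in its likelihood differ by a matrix of rank at most $p_1$, however many covariates there are.

We review the likelihood in §2. The algorithm is developed in §3 and the lower bound in §4, and §5 gives an example. Proofs are in the appendices.

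## 2. THE LIKELIHOOD AND ITS LOCAL MAXIMA

Let $M$ be the residual covariance matrix, with divisor $n$, from the least squares fit of (1). Let $N$ be the corresponding matrix when $X_1$ is omitted. These are the matrices $S_{R|2}$ and $S_{Y|2}$ of Su & Cook (2011). We assume that $M>0$ and $0<u<r$, and write

$$N=M+BB^T,\quad B\in\mathbb R^{r\times p_1},\qquad \kappa=\lambda_{\max}(N)/\lambda_{\min}(M).$$

For a $u$-dimensional subspace $\mathcal S$ with projection $P$, let $Q=I-P$, and let $G$ and $H$ be semi-orthogonal bases of $\mathcal S$ and $\mathcal S^\perp$. The fitted covariance matrix is $\hat\Sigma=PMP+QNQ$. Define

$$f(\mathcal S)=\log|\hat\Sigma|-\log|M|=\log|H^TNH|+\log|H^TM^{-1}H|.\tag{2}$$

If the basis $H$ is not orthonormal, $2\log|H^TH|$ must be subtracted from the last expression. The maximized log likelihood is

$$\hat L(u)=-(nr/2)\{1+\log(2\pi)\}-(n/2)\log|M|-(n/2)\min_{\dim\mathcal S=u}f(\mathcal S),$$

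and $n\min f$ is the likelihood ratio statistic for the dimension. None of our results requires the data to follow (1).

If $B=0$ and the eigenvalues of $M$ are distinct, every set of $u$ eigenvectors spans a nondegenerate minimizer of $f$. By the implicit function theorem, all $\binom ru$ of them persist as local minimizers when $B$ is small. Thus enumeration of local solutions is too expensive even when $p_1=1$.

Throughout, $c$ denotes a positive absolute constant that may change between occurrences, and $\|\cdot\|$ is the Euclidean or operator norm. We write $\sigma_j(A)$ for the $j$-th largest singular value of $A$, taken to be zero when $j$ exceeds the rank. Since $f$ is unchanged when $M$ and $N$ are multiplied by a common positive scalar, we assume in §3 that $I\le M\le N\le\kappa I$.

## 3. GLOBAL MAXIMIZATION

### 3·1. *Definition of width*

Fix orthonormal eigenvectors $e_1,\ldots,e_r$ of $N$, with eigenvalues $\nu_1\le\cdots\le\nu_r$. Let $\Pi_j$ project onto $\operatorname{span}(e_1,\ldots,e_j)$, with $\Pi_j=I$ for $j\ge r$. We say that $\mathcal S$ has *width at most $w$* if it is spanned by a subset of an orthonormal basis $v_1,\ldots,v_r$ satisfying

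$$\Pi_{i+w}v_i=v_i\qquad(i=1,\ldots,r).$$

Subspaces of width zero are spanned by sample eigenvectors, as are the usual starting values. A subspace of width $w$ can be built by reading the eigenvectors in order, while holding at most $w$ directions in reserve before declaring them material or immaterial. We will show that a small width always suffices, and then that subspaces of small width can be searched efficiently.

### 3·2. *Structure of local maximizers*

The first- and second-order conditions for a local minimum of $f$ have the following consequences.

LEMMA 1. *Let $\mathcal S$ be a local minimizer of $f$.*

(i) *We have $\hat\Sigma N-N\hat\Sigma=\hat\Sigma BB^TP-PBB^T\hat\Sigma$.*

(ii) *Let $F$ be the spectral projection of $\hat\Sigma$ for an interval $[\lambda,\lambda+\ell)$, where $0<\ell\le\lambda$. On the range of $F$, the matrix $FNF$ differs by a matrix of rank at most $2p_1$ from a symmetric matrix with eigenvalues in $[\lambda-\ell,\lambda+2\ell]$.*

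Part (i) says that the fitted and observed covariance matrices commute apart from a term of rank at most $2p_1$. Part (ii) says that their eigenvalues are arranged in nearly the same order. Together they limit the number of directions in which $\mathcal S$ can mix the small principal components with the large ones.

PROPOSITION 1. *Let $0<\delta\le1$ and $0<\eta\le1/2$. Let $t$ be at distance at least $\delta$ from every eigenvalue of $N$, and let $\Pi$ be the spectral projection of $N$ for $(-\infty,t)$. Then every local minimizer of $f$, of any dimension, satisfies*

$$\sigma_{w+1}\{\Pi P(I-\Pi)\}\le\eta\quad\text{whenever}\quad w\ge c\,p_1\log^4\{r\kappa/(\delta\eta)\}.$$

For an arbitrary subspace, as many as $\min(u,r-u)$ of these singular values can equal $1/2$. The proof uses the known decay of singular values for solutions of Sylvester equations (see Beckermann & Townsend, 2017). The next lemma converts the conclusion into a statement about width.

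LEMMA 2. *Suppose that $\sigma_{w+1}\{\Pi_jP(I-\Pi_j)\}\le\eta\le(4r)^{-1/2}$ for every $j$. Then some subspace with the same dimension as $\mathcal S$ and width at most $w$ has a projection $P'$ satisfying $\|P-P'\|\le2r\eta$.*

Taking $\eta=0$ shows that every $u$-dimensional subspace has width at most $\min(u,r-u)$. The construction in the lemma is a variant of that of Fishman & White (2015), arranged so that its errors can be bounded.

### 3·3. *Computing*

When a subspace is built in the order of §3·1, the effect of past choices on the rest of the objective passes through two conditional covariance matrices of order at most $p_1+w+1$. This permits dynamic programming.

PROPOSITION 2. *Let $0<\epsilon\le1/2$. Given $B$ and the spectral decomposition of $N$, one can minimize $f$ to within $\epsilon$ over the $u$-dimensional subspaces of width at most $w$ in $(r\kappa/\epsilon)^{c(p_1+w)^2}$ arithmetic operations.*

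A small perturbation of the data supplies the eigenvalue gaps needed in Proposition 1. This leads to our first main result.

THEOREM 1. *Let $M>0$, $0<\epsilon\le1/2$ and $L=\log(r\kappa/\epsilon)$. Given $B$ and the spectral decomposition of $N$, a deterministic algorithm finds a $u$-dimensional subspace $\hat{\mathcal S}$ with*

$$f(\hat{\mathcal S})\le\min_{\dim\mathcal S=u}f(\mathcal S)+\epsilon$$

*in at most*

$$\min\Big[\exp(c\,p_1^2L^9),\ (r\kappa/\epsilon)^{c\{p_1+\min(u,r-u)\}^2}\Big]$$

*arithmetic operations.*

The theorem places no condition on the strength of the signal or on the separation of eigenvalues. A fixed tolerance for the log likelihood corresponds to $\epsilon$ of order $1/n$, and $M>0$ implies $r<n$. For fixed $p_1$ and $\kappa\le n^{O(1)}$, the cost is therefore $\exp\{O(\log^9n)\}$, uniformly in $u$ and $p_2$. The same bound covers the likelihood ratio statistics and information criteria for all dimensions. The cost is polynomial if $u$ or $r-u$ is also fixed.

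Only the rank of $N-M$ is used. The theorem thus applies also to predictor envelopes with few responses (Cook et al., 2013), and to the general envelope objective of Cook & Zhang (2015) when its two matrices differ by a matrix of small rank.

The overall strategy has a precedent in the study of one-dimensional quantum systems, where a bound on the coupling across each cut (Hastings, 2007) is combined with dynamic programming (Aharonov et al., 2010; Schuch & Cirac, 2010). That work assumes short-range interactions. The envelope likelihood comes with no such structure, and here the bound is derived from the optimality conditions.

## 4. A LOWER BOUND ON COMPUTATION

It is natural to ask whether the first bound in Theorem 1 can be made polynomial, at least for a single treatment contrast. Our answer is conditional on the conjecture $\mathrm{FPT}\ne\mathrm W[1]$. This states that no algorithm decides whether a graph on $m$ vertices contains $K$ mutually adjacent vertices, a $K$-clique, in time $C(K)m^c$, with $C$ computable and $c$ independent of $K$ (Downey & Fellows, 1995). It follows from the exponential time hypothesis (Chen et al., 2006).

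THEOREM 2. *Consider rational data sets with $p_1=1$, $p_2=0$ and $\kappa\le3$, in which $X_1$ indicates two groups of equal size. Suppose that a deterministic algorithm, given such a data set and $u$, computes $\hat L(u)$ to within a fixed additive tolerance in time polynomial in the length of its input. Then $\mathrm{FPT}=\mathrm W[1]$.*

The algorithm of Theorem 1 can be run in rational arithmetic, as explained in Appendix 1. The problem in Theorem 2 is therefore not NP-hard, unless every problem in NP can be solved in quasi-polynomial time. Under the usual conjectures, its difficulty lies strictly between polynomial time and NP-hardness.

The proof rests on two lemmas. The first shows that inverse-square interactions between points on a line can reproduce any quadratic form.

LEMMA 3. *Let $q$ be a quadratic form on $\mathbb R^D$. There exist $k\ge D$, distinct points $a_1,\ldots,a_k\in(1,2)$, positive numbers $s_1,\ldots,s_D$, and a symmetric $k\times k$ matrix $A$ with $A_{tt'}=(a_t-a_{t'})^{-2}$ for $t\ne t'$, such that $(A_{tt'})_{t,t'>D}$ is positive definite and*

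$$q(x)=\min\{y^TAy:\ y_i=s_ix_i,\ i=1,\ldots,D\}\qquad(x\in\mathbb R^D).$$

The second finds such interactions in the likelihood. Take $M=\operatorname{diag}(a_1,\ldots,a_r)$ and $N=M+bb^T$. Divide the responses into *anchors*, indexed by $t$, and *options*, indexed by $j$ and $l$, whose signals will be much weaker. For each option let $\alpha_j=g_j/\|g_j\|$, where $g_j$ has first entry 1 and, for each anchor $t$, a further entry $b_ta_t^{1/2}/(a_j-a_t)$.

LEMMA 4. *Let $\Delta\ge r\ge2$. Suppose that the $a_i$ lie in $[1,2]$ and differ pairwise by at least $1/\Delta$, and that the anchor signals satisfy $|b_t|\ge1/\Delta$ and $\sum_tb_t^2\le1/2$. Given numbers $\phi_j\in[-\Delta,\Delta]$, define for each set $J$ of options*

$$E(J)=\sum_{j\in J}\phi_j+\sum_{j,l\in J,\ j<l}\frac{2a_ja_l(\alpha_j^T\alpha_l)^2}{(a_j-a_l)^2}.$$

*For $0<\tau\le\Delta^{-c}$ one can compute option signals $b_j$, using $r^{O(1)}$ arithmetic operations and square roots, such that $\|b\|\le1$ and*

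$$\Big|\min_{\dim\mathcal S=r-k}f(\mathcal S)-k\tau^2-\tau^4\min_{|J|=k}E(J)\Big|\le\Delta^c\tau^6$$

*for every $k$ with $0<k<r$ that does not exceed the number of options.*

In effect, responses that are declared immaterial repel one another, with an energy inversely proportional to the squared gap between their variances. Choosing the best set of them is where the difficulty arises.

## 5. EXAMPLE

A problem with three responses shows how a local maximum can alter an inference. Let $u=2$, $M=\operatorname{diag}(1,1+\theta^2,2)$ and $b=(1,1,\theta)^T$, with $\theta>0$ small. The first starting value of Su & Cook (2011) is the best pair of eigenvectors of $M$, which treats the third response as immaterial. The quadratic approximation (A2) in Appendix 2 shows that next to it lies a strict local minimizer with $f=\theta^2/6+O(\theta^4)$. In contrast, $H=(1,-1,0)^T/\sqrt2$ gives

$$f=\log[1+\theta^4/\{4(1+\theta^2)\}]\le\theta^4/4.$$

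If $n$ is of order $\theta^{-3}$ and $\theta\to0$, the likelihood ratio statistic computed at the local solution diverges, while its correct value tends to zero. Since $r-u=1$, the subspaces of width one include the global solution.

For small widths, Proposition 2 thus extends the search over eigenvector subsets in a controlled way. The width required by Theorem 1 in the worst case is far too large for routine use, and we do not claim that the exponent 9 is best possible. Theorem 2 shows that it cannot be reduced to 1 unless $\mathrm{FPT}=\mathrm W[1]$. That theorem concerns worst-case data, and it leaves room for faster methods under statistical assumptions.

## APPENDIX 1: PROOFS FOR §3

*Proof of Lemma 1.* Write $\Theta=\hat\Sigma^{-1}$, which commutes with $P$. For unit vectors $g\in\mathcal S$ and $h\in\mathcal S^\perp$, the matrices $G_s=G+shg^TG$ and $H_s=H-sgh^TH$ span orthogonal complements. Both have Gram determinant $1+s^2$. Put $a=g^T\Theta Mh$ and $a'=h^T\Theta Ng$. The determinant formula for a rank-two update gives

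$$\frac{|G_s^TMG_s|}{|G^TMG|}=(1+sa)^2+s^2(g^T\Theta g)\,h^T(M-MP\Theta M)h\le(1+sa)^2+s^2(g^T\Theta g)(h^TMh).$$

Likewise, $|H_s^TNH_s|/|H^TNH|\le(1-sa')^2+s^2(h^T\Theta h)(g^TNg)$. The change in $f$ is therefore at most

$$2s(a-a')+s^2\{(g^T\Theta g)(h^TMh)+(h^T\Theta h)(g^TNg)-2-a^2-a'^2\}+O(|s|^3).$$

Local minimality forces $a=a'$ and

$$2a^2\le(g^T\Theta g)(h^TMh)+(h^T\Theta h)(g^TNg)-2.\tag{A1}$$

Let $C=QNP$. The identities $a=a'$ say that $\Theta C=QMP\Theta$, so $\hat\Sigma C-C\hat\Sigma=\hat\Sigma QBB^TP$. Part (i) follows because $N-\hat\Sigma=C+C^T+PBB^TP$.

For (ii), let $P_0$ project onto the vectors $g\in\mathcal S$ with $Fg=g$ and $B^Tg=0$. Take such a unit vector $g$ and a unit vector $h\in\mathcal S^\perp$ with $Fh=h$. Then $g^TNg=g^T\hat\Sigma g$ and $h^TMh\le h^T\hat\Sigma h$. The right side of (A1) is thus at most an average of $(x-y)^2/(xy)$ over $x,y\in[\lambda,\lambda+\ell]$, and so is at most $\ell^2/\{\lambda(\lambda+\ell)\}$. As $a=h^T\Theta Cg$, we obtain

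$$\|FCP_0\|\le(\lambda+\ell)\,\ell\,\{2\lambda(\lambda+\ell)\}^{-1/2}\le\ell.$$

The range of $F_0=FQ+P_0$ has codimension at most $p_1$ in that of $F$. Also, $F_0(N-\hat\Sigma)F_0=FCP_0+P_0C^TF$ has norm at most $\ell$. Hence $\hat\Sigma F+F_0(N-\hat\Sigma)F_0$ is the required symmetric matrix. □

We will use the following elementary form of the decay estimate for Sylvester equations.

LEMMA A1. *Let $A$ and $A'$ be symmetric. Suppose that the spectrum of $A'$ lies in an interval of length $\ell$, and that the spectrum of $A$ lies on one side of this interval, at distance at least $\gamma>0$. If $AX-XA'=R+E$, then for each integer $s\ge1$ the matrix $X$ is within $2(3^{-s}\|R\|+\|E\|)/\gamma$ of a matrix of rank at most $s\lceil\log_2(2+\ell/\gamma)\rceil\operatorname{rank}(R)$.*

*Proof.* After a shift and possibly a change of sign, $A\ge0$ and the spectrum of $A'$ lies in $[-\gamma-\ell,-\gamma]$. Partition this spectrum among the intervals $[-2d,-d]$, $d=\gamma,2\gamma,4\gamma,\ldots$. If $F$ is the spectral projection for one part, then

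$$XF=\sum_{i\ge0}\{A+(3d/2)I\}^{-i-1}(R+E)F\{A'+(3d/2)I\}^i.$$

The $i$-th term multiplies norms by at most $2\cdot3^{-i-1}/d$. Keep the first $s$ terms arising from $R$, and sum over $d$. □

*Proof of Proposition 1.* We may assume that $1<t<\kappa$. In this proof let $L=\log\{r\kappa/(\delta\eta)\}$. The spectrum of $\hat\Sigma$ lies in $[1,\kappa]$. Starting from $\lambda=1/2$, cover $[1,\kappa]$ by consecutive intervals $[\lambda,\lambda+\ell)$ with

$$\varphi(\lambda)/2\le\ell\le\varphi(\lambda),\qquad\varphi(\lambda)=\min\{\lambda,\ \max(|\lambda-t|,\delta)/8\}.$$

Each new endpoint may be chosen from a range of length at least $\delta/16$. We can therefore keep all endpoints at distance at least $\delta/(40r)$ from the eigenvalues of $\hat\Sigma$. Each step either multiplies $\lambda$ by at least $3/2$ or has length at least $\max(|\lambda-t|,\delta)/16$, so there are $O(L)$ intervals.

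Fix an interval, with spectral projection $F$ for $\hat\Sigma$. Let $F'$ be the spectral projection for all eigenvalues to its right, or for all those to its left. By Lemma 1(i), $X=F'NF$ solves a Sylvester equation whose right side has rank at most $2p_1$ and norm at most $2\kappa^2$. Apply Lemma A1 with $s=O(L)$, and apply Lemma 1(ii) to $FNF$. For any prescribed constant $c_1\ge 2$ this gives

$$NF=A+R+E,\qquad\operatorname{rank}(R)=O(p_1L^2),\quad\|R\|\le5\kappa,\quad\|E\|\le e^{-c_1L}.$$

Here $A=FAF$ is symmetric, with eigenvalues in $[\lambda-\ell,\lambda+2\ell]$ on the range of $F$.

Suppose first that $|\lambda-t|\le\delta/2$. Those eigenvalues are then within $3\delta/4$ of $t$. A unit vector $v=Fv$ with $Rv=0$ would satisfy $\delta\le\|(N-tI)v\|\le3\delta/4+\|E\|$, which is impossible. Thus $\operatorname{rank}(F)=O(p_1L^2)$.

Suppose next that $|\lambda-t|>\delta/2$. Then $\ell\le|\lambda-t|/4$, so $[\lambda-\ell,\lambda+2\ell]$ is at distance at least $\max(2\ell,\delta/4)$ from $t$. If $\lambda<t$, the matrix $X=(I-\Pi)F$ satisfies

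$$NX-XA=(I-\Pi)(R+E).$$

By Lemma A1 it is within $16e^{-c_1L}/\delta$ of a matrix of rank $O(p_1L^3)$. If $\lambda>t$, the same holds for $\Pi F$.

Let $F_-$ be the sum of the projections $F$ with $\lambda<t-\delta/2$. Summing over the intervals, with $c_1$ a sufficiently large constant, shows that $\Pi-F_-$ is within $\eta/2$ of a matrix of rank $O(p_1L^4)$. Since $P$ commutes with $F_-$, the commutator $\Pi P-P\Pi$ is within $\eta$ of a matrix of rank $O(p_1L^4)$. Multiplying on the right by $I-\Pi$ completes the proof. □

*Proof of Lemma 2.* We construct projections $P^{(0)}=P,P^{(1)},\ldots,P^{(r)}$ of equal rank, and orthonormal vectors $v_i=\Pi_{i+w}v_i$, such that $v_1,\ldots,v_i$ are eigenvectors of $P^{(i)}$. We maintain the bound $\sigma_{w+1}\{\Pi_jP^{(i)}(I-\Pi_j)\}\le\eta_i$ for $j>i+w$, starting from $\eta_0=\eta$.

If $i+w\ge r$, take as $v_i$ any further unit eigenvector of $P^{(i-1)}$ orthogonal to its predecessors, and leave the projection unchanged. Otherwise put $j=i+w$, $T=\Pi_jP^{(i-1)}\Pi_j$ and $X_l=\Pi_lP^{(i-1)}(I-\Pi_l)$ for $l\ge j$. Then $T-T^2=X_jX_j^T$. The orthogonal complement of $v_1,\ldots,v_{i-1}$ in the range of $\Pi_j$ has dimension $w+1$ and is invariant under $T$. It therefore contains a unit eigenvector $v_i$ of $T$ whose eigenvalue $\theta$ satisfies $\theta(1-\theta)\le\eta_{i-1}^2$.

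Assume that $\theta\ge1/2$; in the other case apply what follows to $I-P^{(i-1)}$. With $y=P^{(i-1)}v_i$, so that $\|y\|^2=\theta$, set

$$P^{(i)}=P^{(i-1)}-yy^T/\theta+v_iv_i^T.$$

This is a projection with the required rank and eigenvectors, and $\|P^{(i)}-P^{(i-1)}\|=(1-\theta)^{1/2}\le\sqrt2\,\eta_{i-1}$. For $l\ge j$,

$$\Pi_lP^{(i)}(I-\Pi_l)=(I-\Pi_lyv_i^T/\theta)X_l.$$

The first factor is the complement of a rank-one oblique projection, so its norm is $\|\Pi_ly\|/\theta\le\theta^{-1/2}$. We may thus take $\eta_i=\theta^{-1/2}\eta_{i-1}$. If $\eta=0$, the projection never changes. Otherwise $\eta_i^{-2}\ge\eta_{i-1}^{-2}-2$, whence $\eta_i\le\sqrt2\,\eta$ throughout. Each step then moves the projection by at most $2\eta$. □

*Proof of Proposition 2.* Work in the basis $e_1,\ldots,e_r$, and let $b_j^T$ be the $j$-th row of $B$. Introduce independent centred normal variables $Z_j$ with variances $\nu_j$, and an independent centred normal vector $T_0$ with

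$$\operatorname{var}(T_0)=I-B^TN^{-1}B=(I+B^TM^{-1}B)^{-1}\ge I/\kappa.$$

Put $T_j=T_0+\sum_{l\le j}b_lZ_l/\nu_l$. Then $\operatorname{var}(T_r)=I$ and $\operatorname{var}(Z\mid T_r)=M$, so

$$|G^TMG|=|\operatorname{var}(G^TZ)|\,|\operatorname{var}(T_r\mid G^TZ)|.$$

Label each basis vector $v_i$ as material or immaterial according to whether it lies in $\mathcal S$. It follows that

$$\log|\hat\Sigma|=\sum_{i=1}^r\log\operatorname{var}(v_i^TZ\mid v_l^TZ\text{ for earlier }l\text{ with the same label})+\log|\operatorname{var}(T_r\mid G^TZ)|.$$

Before step $i$, let $j=\min(i+w,r)$. Let $V$ be an orthonormal basis of the complement of $v_1,\ldots,v_{i-1}$ in the range of $\Pi_j$; initially $V=(e_1,\ldots,e_j)$. The state consists of two matrices:

- the covariance matrix of $(T_j,V^TZ)$, given the earlier material variables;
- the covariance matrix of $V^TZ$, given the earlier immaterial variables.

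A step chooses a label and an orthogonal matrix $O$ of order at most $w+1$, and takes $v_i$ to be the first column of $VO$. Both state matrices are rotated accordingly. The cost of the step is the logarithm of the diagonal entry for $v_i$ in the matrix with the chosen label. That coordinate is removed from this matrix by taking a Schur complement, and from the other by deletion. If $j<r$, the vector $e_{j+1}$ is then appended to the remaining columns of $VO$. By independence, this pads each matrix with zeros and adds a fixed positive semidefinite matrix. After step $r$ we add the log determinant of the remaining $p_1\times p_1$ matrix. The subspaces produced in this way are exactly those of width at most $w$.

All state matrices have eigenvalues in $[1/(4\kappa),4\kappa]$. To see this, observe that $\|B^TN^{-1}\|\le1$, so the map from $(T_0,Z_1,\ldots,Z_j)$ to $(T_j,Z_1,\ldots,Z_j)$ and its inverse have norms at most 2. Compression and Schur complementation preserve eigenvalue bounds.

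Call two states $\rho$-close if corresponding matrices satisfy $e^{-\rho}S\le S'\le e^\rho S$. Congruence, deletion, Schur complementation and addition of a common positive semidefinite matrix all preserve this relation. The same step applied to $\rho$-close states therefore gives $\rho$-close states, with costs differing by at most $\rho$. The terminal costs differ by at most $p_1\rho$.

Take $\rho=\epsilon/(4r^2)$. Restrict $O$ to a net of the orthogonal group with mesh $\rho/(32\kappa^2)$, so that replacing $O$ by a nearest point of the net gives a $\rho$-close rotated state. Products of at most $w+1$ reflections, with normal vectors from a rational grid, provide such a net. Divide the state space into cubes of side $\rho/\{8\kappa(p_1+w+1)\}$, so that states in one cube are $\rho$-close. The net and the set of relevant cubes both have size at most $(r\kappa/\epsilon)^{c(p_1+w)^2}$.

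At each step, extend every retained partial solution in all permitted ways. Then, in the manner of Ibarra & Kim (1975), retain only the cheapest solution for each cube and each number of material labels, keeping its exact state and cost.

Fix any sequence of steps that produces a $u$-dimensional subspace. By induction, after step $i$ some retained solution has the same number of material labels as this sequence, a $2i\rho$-close state, and an excess cost of at most $i(i+1)\rho$. The final excess is at most $r(r+1)\rho+2rp_1\rho\le\epsilon$. □

*Proof of Theorem 1.* Let $\delta=\epsilon/(8r^2)$, and add $\sum_j2j\delta\,e_je_j^T$ to both $M$ and $N$. This leaves $B$ and the $e_j$ unchanged, and at most doubles $\kappa$. It raises $\log|\hat\Sigma|$ by an amount between 0 and $\epsilon/4$, for every subspace. Consecutive eigenvalues of $N$ now differ by at least $2\delta$.

Apply Proposition 1 to a global minimizer of the perturbed problem, with $t$ at each midpoint between consecutive eigenvalues and $\eta=\epsilon/(64r^2\kappa)$. By Lemma 2, some subspace of width $O(p_1L^4)$ has a projection within $2r\eta$ of the optimal one. The two fitted covariance matrices are bounded below by $I$ and differ in norm by at most $8\kappa\cdot2r\eta$. Their log determinants thus differ by at most $\epsilon/4$. Proposition 2 with tolerance $\epsilon/2$ gives the first bound. The second follows from Proposition 2 with $w=\min(u,r-u)$. □

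For rational data, an approximate spectral decomposition suffices. Replacing $N$ and $B$ by rational approximations, with $N$ diagonal in a rational orthonormal basis and errors at most $(\epsilon/r\kappa)^c$, changes $f$ by a small fraction of $\epsilon$. The net is rational, and costs can be compared before taking logarithms. Every state entry is a ratio of minors of matrices whose entries have polynomial bit length. Counting bit operations therefore costs only a further polynomial factor.

## APPENDIX 2: PROOFS FOR §4

*Proof of Lemma 3.* Call the points $a_t$ sites, and call the sites with prescribed values terminals. Eliminating the other sites leaves a quadratic form in $x$, which we call the reduced form. Its diagonal coefficients can be set freely through the terminal entries $A_{ii}$, so only its off-diagonal coefficients matter. We prove by induction on $D$ that these can be given any prescribed values, at a point where their derivative with respect to the diagonal $d$ of $A$ is surjective. For $D=1$ a single site suffices.

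For the step from $D$ to $D+1$ we use a classical matrix (Ahmed et al., 1979). Let $z_0,\ldots,z_D$ be the zeros of the Hermite polynomial of degree $D+1$, which satisfy $\sum_{t'\ne t}(z_t-z_{t'})^{-1}=z_t$. Consider the symmetric operator

$$(\mathcal Ly)_t=\sum_{t'\ne t}(y_t-y_{t'})/(z_t-z_{t'})^2.$$

It maps $(z_t^l)_t$ to $(lz_t^l)_t$ plus the values of a polynomial of lower degree. Its eigenvalues are therefore $0,\ldots,D$, and the eigenvector $v^\circ$ for $D$ is orthogonal to all polynomials of degree below $D$. By the Vandermonde determinant, $v^\circ$ has no zero entry, and we normalize it by $v_0^\circ=1$. Thus $A^\circ=DI-\mathcal L$ is positive semidefinite, with kernel spanned by $v^\circ$ and off-diagonal entries $(z_t-z_{t'})^{-2}$. Its block with indices $t\ge1$ is positive definite.

Take a system with $D$ terminals and the prescribed coefficients among them. Let $y^{(i)}(d)$ be its minimizing vector when $x$ is the $i$-th unit vector, and put

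$$\psi_i(a;d)=\sum_ty_t^{(i)}(d)/(a-a_t)^2.$$

The function $\psi_i$ has a pole at terminal $i$ and at no other terminal. These $D$ rational functions are thus linearly independent, and we can choose $\bar a\in(1,2)$, not a site, at which their Wronskian is nonzero. Add the sites $\bar a+\eta z_t$, $t=0,\ldots,D$, with $t=0$ the new terminal.

Let $y$ now denote the values at the new sites. Eliminating the old nonterminal sites leaves

$$q_d(x)+2\sum_{i,t}x_i\psi_i(\bar a+\eta z_t;d)\,y_t+\eta^{-2}y^T\{A^\circ+\operatorname{diag}(d')-\eta^2W(d,\eta)\}y.$$

Here $q_d$ is the old reduced form, $d'$ is free, and $W$ is smooth, including at $\eta=0$. For $\xi\in\mathbb R^D$ define $v$ by

$$v_0=1,\qquad\sum_tv_tz_t^l=\eta^{D-l}\xi_l\quad(l=0,\ldots,D-1).$$

Then $v$ is smooth in $(\xi,\eta)$ and equals $v^\circ$ at $\eta=0$. For $t\ge1$, choose $d'_t$ so that the $t$-th entry of $\{A^\circ+\operatorname{diag}(d')-\eta^2W\}v$ vanishes. For small $\eta$ this choice is smooth, and it is zero at $\eta=0$. The nonterminal block is thus positive definite.

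Eliminate the new nonterminal sites and set $y_0=\eta^{-D}x_{D+1}$. The form $q_d$ changes by $\eta^2$ times a smooth term, and the coefficient of $2x_ix_{D+1}$ is

$$\eta^{-D}\sum_t\psi_i(\bar a+\eta z_t;d)\,v_t.$$

By Taylor's theorem this extends smoothly to $\eta=0$, where it equals

$$\sum_{l<D}\frac{\psi_i^{(l)}(\bar a;d)}{l!}\,\xi_l+\frac{\psi_i^{(D)}(\bar a;d)}{D!}\sum_tv_t^\circ z_t^D.$$

The Wronskian is nonzero, so at $\eta=0$ the map from $(d,\xi)$ to all off-diagonal coefficients attains the prescribed value. Its derivative there is block triangular and surjective. By the implicit function theorem, both properties persist for small $\eta>0$. For fixed $\eta$ the map factors through the diagonal of the enlarged matrix, which completes the induction. □

*Proof of Lemma 4.* In this proof $O(\cdot)$ may hide a factor $\Delta^c$, and all option signals are $O(\tau)$. We regard $f$ as a function of $\mathcal S^\perp$.

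For any set $J$ of options, consider bases $H$ whose rows indexed by $J$ form an identity matrix and whose other rows form a matrix $X$. When the option signals vanish, $f=0$ at $X=0$, and the quadratic part of $f$ is at least

$$\sum_{i\notin J,\ j\in J}X_{ij}^2(a_i-a_j)^2/(a_ia_j).$$

The Hessian is therefore bounded below by $\Delta^{-c}$. By (2), the derivatives of $f$ in $(X,b)$ up to any fixed order are $O(1)$ on a ball of fixed radius. For option signals below $\Delta^{-c}$ there is consequently a unique minimizer in a neighbourhood of $X=0$ whose radius is a fixed negative power of $\Delta$. Its value $f_J$ is a smooth function of the option signals, with derivatives $O(1)$ through order six. We set $f_\emptyset=0$.

These neighbourhoods contain every global minimizer. Indeed $\min f=O(\tau^2)$, while for semi-orthogonal $H$

$$f=\log(|H^TMH|\,|H^TM^{-1}H|)+\log\{1+b^TH(H^TMH)^{-1}H^Tb\}\ge\|QMP\|^2/4+\log(1+\|Qb\|^2/2).$$

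At a global minimizer, $MP-PM$ and $Qb$ are thus $O(\tau)$. The first fact places $Q$ within $O(\tau)$ of a coordinate projection, and the second excludes the anchors from that projection. Hence $\min f=\min_{|J|=k}f_J$.

Changing the sign of a response shows that $f_J$ is even in each option signal. If all option signals other than $b_j$ and $b_l$ vanish, the same symmetry and the uniqueness of the minimizer give $f_J=f_{J\cap\{j,l\}}$. Every monomial in the fourth-order Taylor polynomial involves at most two options, so

$$f_J=\sum_{j\in J}f_j+\sum_{j,l\in J,\ j<l}(f_{\{j,l\}}-f_j-f_l)+O(\tau^6),$$

where $f_j=f_{\{j\}}$.

To find $f_j$, take a vector with entry 1 at $j$, entries $x_t$ at the anchors, and zeros elsewhere. The quadratic part of $f$ is $\|z\|^2$, where

$$z=a_j^{-1/2}\Big(b_j+\sum_tb_tx_t,\ \ \{(a_t-a_j)a_t^{-1/2}x_t\}_t\Big).\tag{A2}$$

As $x$ varies, $z$ ranges over the hyperplane $g_j^Tz=b_ja_j^{-1/2}$. The minimizing point is $z_j=b_j\gamma_j^{1/2}\alpha_j$, where $\gamma_j=1/(a_j\|g_j\|^2)$. Let $h_j$ be the corresponding vector in $\mathbb R^r$.

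Now retain only the options $j$ and $l$, and put

$$\omega_1=h_j^TNh_l,\qquad\omega_0=h_j^Th_l,\qquad\omega_{-1}=h_j^TM^{-1}h_l.$$

These are all $O(\tau^2)$. Under a simultaneous change of sign of $b_j$ and $b_l$, the anchor coordinates of the minimizers are odd and the option coordinates are even. The minimizer for $\{j,l\}$ is therefore $(h_j,h_l)$, and that for $\{j\}$ is $h_j+\zeta h_l$ with $\zeta=O(\tau^2)$, up to corrections $O(\tau^3)$ in the anchor coordinates. Those corrections change $f$ by $O(\tau^6)$. Expanding (2) gives, up to $O(\tau^6)$,

$$f_{\{j,l\}}=f(h_j)+f(h_l)-\frac{\omega_1^2}{a_ja_l}-a_ja_l\,\omega_{-1}^2+2\omega_0^2,$$

$$f_j=f(h_j)+\min_\zeta\Big\{2\zeta\Big(\frac{\omega_1}{a_j}+a_j\omega_{-1}-2\omega_0\Big)+\zeta^2\frac{(a_j-a_l)^2}{a_ja_l}\Big\},$$

and similarly for $f_l$. Collecting terms,

$$f_{\{j,l\}}-f_j-f_l=\frac{2\{\omega_1+a_ja_l\omega_{-1}-(a_j+a_l)\omega_0\}^2}{(a_j-a_l)^2}+O(\tau^6)=\frac{2a_ja_l(z_j^Tz_l)^2}{(a_j-a_l)^2}+O(\tau^6),$$

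where the last equality follows from (A2). The left side vanishes when $b_j$ or $b_l$ is zero, so restoring the other options does not change its quartic part.

These formulas also give $f_j=\gamma_jb_j^2+q_j\{(b_l^2)_l\}+O(\tau^6)$, where $q_j$ is an explicit quadratic form with coefficients $O(1)$. Choose

$$b_j^2=\gamma_j^{-1}\big(\tau^2+\tau^4[\phi_j-q_j\{(\gamma_l^{-1})_l\}]\big).$$

For $\tau\le\Delta^{-c}$ these numbers are positive and sum to at most $1/2$. Then $f_j=\tau^2+\tau^4\phi_j+O(\tau^6)$ and $\|z_j\|^2=\tau^2+O(\tau^4)$. Consequently $f_J=|J|\tau^2+\tau^4E(J)+O(\tau^6)$, uniformly in $J$. □

*Proof of Theorem 2.* Take $K\ge2$ and a graph on $\{1,\ldots,m\}$ with at least one edge. Call a quantity *moderate* if it is bounded by $C(K)m^c$, with $C$ computable and $c$ absolute.

We first express the clique problem as a quadratic minimization. Give vertex $v$ the code $v+3mv^2$. The sum of two codes determines $v+v'$ and $v^2+v'^2$, and hence the unordered pair of vertices. Let $x_i$, $1\le i\le K$, range over the codes. Let $x_{ii'}$, $i<i'$, range over the sums of codes of adjacent vertices. The form

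$$q(x)=\sum_{i<i'}(x_i+x_{i'}-x_{ii'})^2$$

depends only on $K$. Its minimum over these lists is 0 if the graph has a $K$-clique, and is at least 1 otherwise.

Apply Lemma 3 to $q$. For each $k$, the conclusion of that lemma is a system of polynomial equations and inequalities with rational coefficients. A solution in real algebraic numbers can therefore be computed from $K$ alone, by trying successive values of $k$ (Basu et al., 2006). Give each terminal its list, multiplied by $s_i$. The optimal values at the other sites are linear in $x$, so for each of those sites we can use a uniform grid with moderate range and moderate reciprocal spacing. With sufficiently fine grids, the minimum $q^*$ of $y^TAy$ over the lists satisfies

$$q^*\le1/4\ \text{ if there is a }K\text{-clique},\qquad q^*\ge1\ \text{ otherwise}.$$

We next construct the envelope problem. Choose a moderate $R\ge1$ that is at least four times the absolute value of every list entry, and let $s>0$ be small. For each site $t$ create an anchor with variance $a_t$ and signal $b_t=sa_t^{-1/2}$. For each entry $y$ of its list create an option $j=(t,y)$, with

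$$\chi_j=\frac12+\frac y{Ra_t},\qquad a_j=a_t+s\Big(\frac{\chi_j}{1-\chi_j}\Big)^{1/2},\qquad\phi_j=\frac{A_{tt}y^2}{R^2}-\Big(\frac{a_t}4+\frac yR\Big)\sum_{t'\ne t}A_{tt'}a_{t'}.$$

Here $\chi_j\in[1/4,3/4]$. The $\phi_j$, and the constants in $O(s)$ below, are bounded by computable functions of $K$. Up to $O(s)$, the vector $\alpha_j$ has first entry $\chi_j^{1/2}$, entry $(1-\chi_j)^{1/2}$ at its own anchor, and zeros elsewhere.

For small $s$, two options at the same site contribute at least $1/(32s^2)$ to $E(J)$. Options $j$ and $l$ at different sites $t$ and $t'$ contribute $2A_{tt'}(a_t\chi_j)(a_{t'}\chi_l)+O(s)$. All pair contributions are nonnegative, so a minimizing set of $k$ options has exactly one at each site. For any set with one option per site, the definition of $\phi_j$ gives $E(J)=R^{-2}y^TAy+O(s)$. Thus

$$\min_{|J|=k}E(J)=R^{-2}q^*+O(s).$$

Choose $s$, with $1/s$ moderate, so that this error is at most $R^{-2}/10$, all variances lie in $(1,2)$, and $\sum_tb_t^2\le1/2$. The number $r$ of responses is moderate, and the hypotheses of Lemma 4 hold with a moderate $\Delta$. Choose an admissible $\tau$, with $1/\tau$ moderate, so that $\Delta^c\tau^2\le R^{-2}/10$. For $u=r-k$, the quantity

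$$R^2\tau^{-4}(\min f-k\tau^2)$$

is then at most $9/20$ if there is a $K$-clique, and at least $4/5$ otherwise. Also $\kappa<3$. Round every $b_i$ and $a_i^{1/2}$ to a rational number with a sufficiently large moderate denominator. This takes moderate time, preserves $\kappa\le3$, and changes the displayed quantity by at most $1/20$.

It remains to supply data. Let $n\ge r+2$ be a power of two. Let $x,w_1,\ldots,w_r$ be distinct nonconstant columns of the Sylvester–Hadamard matrix of order $n$. Use $x$ as the predictor and $b_ix+a_i^{1/2}w_i$ as the vector of observations on response $i$. The two groups have equal size, and the sample matrices are exactly $M=\operatorname{diag}(a_i)$ and $N=M+bb^T$.

The values of $\hat L(u)$ in the two cases are separated by at least $n\tau^4/(8R^2)$. This exceeds any fixed multiple of the tolerance for a moderate $n$. The data set has moderate length, so the supposed algorithm decides the clique problem in moderate time. Hence $\mathrm{FPT}=\mathrm W[1]$. □

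## REFERENCES

AHARONOV, D., ARAD, I. & IRANI, S. (2010). Efficient algorithm for approximating one-dimensional ground states. *Phys. Rev. A* **82**, 012315.

AHMED, S., BRUSCHI, M., CALOGERO, F., OLSHANETSKY, M. A. & PERELOMOV, A. M. (1979). Properties of the zeros of the classical polynomials and of the Bessel functions. *Nuovo Cimento B* **49**, 173–199.

BASU, S., POLLACK, R. & ROY, M.-F. (2006). *Algorithms in Real Algebraic Geometry*, 2nd ed. Berlin: Springer.

BECKERMANN, B. & TOWNSEND, A. (2017). On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.* **38**, 1227–1248.

CHEN, J., HUANG, X., KANJ, I. A. & XIA, G. (2006). Strong computational lower bounds via parameterized complexity. *J. Comp. Syst. Sci.* **72**, 1346–1367.

COOK, R. D., FORZANI, L. & SU, Z. (2016). A note on fast envelope estimation. *J. Mult. Anal.* **150**, 42–54.

COOK, R. D., HELLAND, I. S. & SU, Z. (2013). Envelopes and partial least squares regression. *J. R. Statist. Soc. B* **75**, 851–877.

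COOK, R. D., LI, B. & CHIAROMONTE, F. (2010). Envelope models for parsimonious and efficient multivariate linear regression. *Statist. Sinica* **20**, 927–1010.

COOK, R. D. & ZHANG, X. (2015). Foundations for envelope models and methods. *J. Am. Statist. Assoc.* **110**, 599–611.

COOK, R. D. & ZHANG, X. (2016). Algorithms for envelope estimation. *J. Comp. Graph. Statist.* **25**, 284–300.

COOK, R. D. & ZHANG, X. (2018). Fast envelope algorithms. *Statist. Sinica* **28**, 1179–1197.

DOWNEY, R. G. & FELLOWS, M. R. (1995). Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theor. Comp. Sci.* **141**, 109–131.

FISHMAN, M. T. & WHITE, S. R. (2015). Compression of correlation matrices and an efficient method for forming matrix product states of fermionic Gaussian states. *Phys. Rev. B* **92**, 075132.

HASTINGS, M. B. (2007). An area law for one-dimensional quantum systems. *J. Statist. Mech.*, P08024.

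IBARRA, O. H. & KIM, C. E. (1975). Fast approximation algorithms for the knapsack and sum of subset problems. *J. Assoc. Comp. Mach.* **22**, 463–468.

SCHUCH, N. & CIRAC, J. I. (2010). Matrix product state and mean-field solutions for one-dimensional systems can be found efficiently. *Phys. Rev. A* **82**, 012314.

SU, Z. & COOK, R. D. (2011). Partial envelopes for efficient estimation in multivariate linear regression. *Biometrika* **98**, 133–146.

ZHANG, X. & MAI, Q. (2018). Model-free envelope dimension selection. *Electron. J. Statist.* **12**, 2193–2216.
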